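\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
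\newcommand{\Tc}{T^{\mathrm{cmp}}}
\newcommand{\Po}{P_{\mathrm{out}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large Wirelessly Powered Federated Edge Learning:\\ The Minimax Learning-WPT Tradeoff with Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Wireless power transfer} (WPT) can supply the energy that devices spend on \emph{federated edge learning} (FEEL). For such a system, Zeng, Du and Huang bounded the average squared gradient norm by the rate of ideal gradient descent plus two terms that do not decay with training. One is of order $\lambda^{-1/3}$ in the spatial-energy density $\lambda$, and the other is due to outage. We determine the best worst-case rate that any randomized server can achieve under their smoothness condition. The rate solves a scalar equation involving a Gittins index, which measures how fast a server that stops optimally can learn the global gradient from randomly powered devices with heterogeneous data. Our upper and lower bounds agree up to a factor that tends to one with the relative error, uniformly in the energy density and the number of devices. This holds for identical devices at every level of data heterogeneity, and for arbitrary devices with homogeneous or unrestricted data. The remaining case is bracketed with an explicit gap. For arbitrary devices with heterogeneous data and every fixed number of rounds, we also find the exact coefficient of $\lambda^{-1/3}$. It is less than half of the earlier one.
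\end{abstract}

\section{Introduction}
In \emph{federated edge learning} (FEEL), a server trains a model from gradients that edge devices compute on their own data. Computing and uploading these gradients takes energy. Zeng, Du and Huang \cite{zeng} proposed to deliver it by \emph{wireless power transfer} (WPT), and asked how convergence in the resulting \emph{wirelessly powered FEEL} (WP-FEEL) system depends on the power sources. Their main theorem concerns power-beacons with spatial-energy density $\lambda$. For a $\mu$-smooth loss $F$ with initial gap $\Delta$, it states that $N$ rounds of \emph{stochastic gradient descent} (SGD) with learning rate $\eta\le1/\mu$ satisfy
\begin{equation}\label{eq:old}
\E\Big[\frac1N\sum_{i=0}^{N-1}\|\nabla F(\bw^{(i)})\|^2\Big]\le\frac{2\Delta}{\eta N}+(1-\Po)\Upsilon\lambda^{-\frac13}+R_{\mathrm{es}}.
\end{equation}
Here $\Po$ is the outage probability, $\Upsilon$ is a system constant, and $R_{\mathrm{es}}$ is proportional to an assumed bound $\Phi$ on the second moment of the local gradients. The last two terms persist as $N\to\infty$. Moreover, \eqref{eq:old} is an upper bound for one algorithm, so it cannot say how much power a given accuracy requires. This paper supplies a better guarantee and a converse with the same constant.

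Two lines of research bear on the question. The first proves upper bounds for particular algorithms with intermittently available devices \cite{yang,wangji}, including devices that harvest energy \cite{aygun,zhang}. It shows that random participation need not cause an error floor. The second studies optimal complexity for losses with Lipschitz gradients. The SGD rate of Ghadimi and Lan \cite{ghadimi} is optimal up to a constant factor \cite{arjevani}, and Drori and Shamir \cite{drori} showed that it is asymptotically tight within a factor $2\sqrt2$ among SGD-type methods. Closest to our work, Tyurin and Richt\'arik \cite{tr} and Tyurin \cite{tyurin} studied workers of unequal and time-varying speed, outages included. They proved that accumulating gradients at a fixed model is optimal up to constant factors among zero-respecting algorithms, for homogeneous and for unrestricted data.

These results leave the constant open, and the constant matters for WPT. Batch sizes grow as the cube root of the energy, so a factor $c$ in the required batch size becomes a factor $c^3$ in power. Our contributions are as follows.
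\begin{enumerate}
\item \textbf{Distributed Gradient Estimation}: We define a \emph{learning index} $I(\eps)$ that combines sampling noise, data heterogeneity and outage through an optimal stopping problem. We give a policy that makes progress at this rate. We also construct learning problems on which no randomized server makes faster progress, even if it reuses old gradients or returns to old models.
\item \textbf{Optimal Learning-WPT Tradeoff}: Let $\eps_N$ solve $\eps I(\eps)=2\mu\Delta/N$, and let $x=\eps_N/(2\mu\Delta)$. The minimax value of the left side of \eqref{eq:old} is always at least $(1-3\sqrt x)\eps_N$. It is at most $(1+x)\eps_N$ if the devices are identical, or if the data are homogeneous or unrestricted (Theorem~\ref{thm:main}). No gradient bound $\Phi$ is needed.
\item \textbf{Sharp Scaling Laws}: For arbitrary devices with heterogeneous data, we find the exact coefficient of $\lambda^{-1/3}$ at every fixed $N$. For the path-loss exponent used in \cite{zeng}, it is smaller than $\Upsilon$ by a factor of about $2.6N/(N-1)$. We also identify the slowdown caused by outage and the constant of the $N^{-1/2}$ law for long training.
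\end{enumerate}
The converse is dimension-free, like those of \cite{arjevani,tyurin}. It uses the smoothness condition as stated in \cite{zeng}, namely a quadratic upper bound on the global loss only. We do not claim that the constants remain optimal if the gradients must also be $\mu$-Lipschitz.

Section~II describes the models. Section~III introduces the index and relates it to convergence. Section~IV derives the tradeoff for beacon-WPT, Section~V extends it to server-WPT, and Section~VI concludes.

\section{Mathematical Models}
\subsection{WPT, Computation and Transmission Models}
We use the system of \cite{zeng}. A server with $L$ antennas serves $K\ge2$ devices in a disk of radius $R$. Power-beacons of density $\lambda_{\mathrm{pb}}$ and power $\bar P$ provide, in a round of duration $T$, the spatial-energy density $\lambda=\bar P\lambda_{\mathrm{pb}}T$. In the dense-beacon model, each device harvests
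\[
\bar E=\frac{\pi\beta\rho\,\lambda}{(\beta-2)\nu^{\beta-2}}
\]
per round, where $\beta>2$ and $\nu\ge1$ are path-loss parameters and $\rho$ is the transfer gain. Energy is not carried between rounds.

An upload costs device $k$ the energy $\varphi r_k^\alpha/\|\bh_k\|^2$, where $\varphi>0$ is a constant and $\alpha$ is the uplink path-loss exponent. The distance $r_k$ has density $2r/R^2$ on $[0,R]$, and the channel gain $\|\bh_k\|^2$ has density $h^{L-1}e^{-h}/\Gamma(L)$. These variables are independent of each other and across devices and rounds. Processing $b$ samples in the allotted time $\Tc$ costs $e_kb^3$. Here $e_k=C_kW^3/(\Tc)^2$, with processor coefficient $C_k$ and per-sample workload $W$. The largest feasible batch size is therefore
\begin{equation}\label{eq:batch}
b_k=\Big\lfloor e_k^{-1/3}\big(\bar E-\varphi r_k^\alpha/\|\bh_k\|^2\big)_+^{1/3}\Big\rfloor .
\end{equation}
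Device $k$ is in \emph{outage} if $b_k=0$. We assume $\bar E>\max_ke_k$, so that no device is permanently in outage. The vectors $\bb^{(i)}=(b_1^{(i)},\dots,b_K^{(i)})$ are i.i.d.\ over the rounds $i=0,1,\dots$.

\subsection{Federated Learning Model}
Device $k$ holds $D$ differentiable sample losses on $\mR^q$ with average $F_k$, and $F=\frac1K\sum_kF_k$. In round $i$ the server broadcasts $\bw^{(i)}$, starting from $\bw^{(0)}=\mathbf 0$. Device $k$ draws $b_k^{(i)}$ samples uniformly with replacement and computes their gradients at $\bw^{(i)}$.

\begin{assumption}[Smoothness]\label{as:1}
For all $\bw,\bw'$, we have $F(\bw')\le F(\bw)+\langle\nabla F(\bw),\bw'-\bw\rangle+\frac\mu2\|\bw'-\bw\|^2$.
\end{assumption}
\begin{assumption}[Bounded Loss]
$F(\mathbf 0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Sampling Noise]
A random sample loss $\ell$ of device $k$ satisfies $\E\|\nabla\ell(\bw)-\nabla F_k(\bw)\|^2\le\sigma_k^2$ for all $\bw$, where $\sigma_k>0$.
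\end{assumption}
\begin{assumption}[Data Heterogeneity]\label{as:4}
$\frac1K\sum_k\|\nabla F_k(\bw)-\nabla F(\bw)\|^2\le\zeta^2$ for all $\bw$, where $\zeta\in[0,\infty]$.
\end{assumption}
The first three conditions come from \cite{zeng}. The fourth replaces their second-moment bound $\Phi$, which implies it with $\zeta^2=\Phi$. The data are \emph{homogeneous} if $\zeta=0$ and \emph{unrestricted} if $\zeta=\infty$. The devices are \emph{identical} if $\sigma_k$ and $e_k$ do not depend on $k$; their datasets may still differ. Throughout, $H\triangleq2\mu\Delta>0$.

\begin{definition}[Minimax Convergence Rate]
A \emph{scheme} chooses $\bw^{(i)}$ as any measurable function of a random seed and of the channel states, batch sizes and sample gradients of rounds $0,\dots,i-1$. It may depend on all system parameters. The minimax rate is
\[
\cE_N=\sup_{q,D}\ \inf_{\text{schemes}}\ \sup_{\text{losses}}\ \E\Big[\frac1N\sum_{i=0}^{N-1}\|\nabla F(\bw^{(i)})\|^2\Big],
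\]
where the losses satisfy Assumptions \ref{as:1}--\ref{as:4}. The energy parameters $\varphi$ and $e_k$ are held fixed as $q$ varies.
\end{definition}
The losses cannot depend on the realized channels. Showing every sample gradient to the server only strengthens the converse, since our policies need only batch averages and batch sizes.

\section{Convergence and Distributed Gradient Estimation}
In this section we measure how much the server learns from samples taken at one model. We then show that this quantity controls convergence from above and from below.

\subsection{Gradient Deviation and the Learning Index}
Suppose that the server has $n_k$ sample gradients from device $k$, all taken at the same model. Write $\bn=(n_1,\dots,n_K)$ and $\kappa=K\zeta^2/(K-1)$.

\begin{definition}[Gradient Deviation and Gain]
For $\zeta<\infty$, the \emph{gradient deviation} is
\begin{equation}\label{eq:V}
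V(\bn)=\min_{a}\Big\{\kappa\sum_k\Big(a_k-\frac1K\Big)^2+\sum_{k:n_k>0}\frac{a_k^2\sigma_k^2}{n_k}\Big\}
=\Big(\sum_k\frac{n_k}{\kappa n_k+\sigma_k^2}\Big)^{-1}-\frac\kappa K .
\end{equation}
The minimum is over weights that sum to one and vanish where $n_k=0$. It is attained at $a_k(\bn)\propto n_k/(\kappa n_k+\sigma_k^2)$. We set $V(\mathbf 0)=\infty$. For $\zeta=\infty$ we take the limits $a_k=1/K$ and $V(\bn)=K^{-2}\sum_k\sigma_k^2/n_k$, which is infinite if some $n_k=0$. The \emph{gain} at level $\eps>0$ is
\[
s_\eps(\bn)=\frac{\eps}{\eps+V(\bn)}\in[0,1].
\]
\end{definition}
The gain is nondecreasing in each $n_k$ and nonincreasing in $\zeta$. Waiting at one model raises the gain but uses up rounds. Let $\bn^{(t)}=\bb^{(0)}+\dots+\bb^{(t-1)}$.

\begin{definition}[Learning Index]
The \emph{learning index} is
\begin{equation}\label{eq:I}
I(\eps)=\sup_\tau\frac{\E[s_\eps(\bn^{(\tau)})]}{\E[\tau]}\in(0,1],
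\end{equation}
where $\tau\ge1$ ranges over the stopping times of $(\bn^{(t)})$ with finite mean.
\end{definition}
This is an undiscounted Gittins index \cite{gittins}. For $\eps<\eps'$ we have $s_\eps\le s_{\eps'}\le(\eps'/\eps)s_\eps$, so $I$ is continuous and nondecreasing. Hence there is a unique $\eps_N>0$ with
\begin{equation}\label{eq:epsN}
\eps_N\,I(\eps_N)=\frac{2\mu\Delta}{N},
\end{equation}
and $\eps_N\to0$ as $N\to\infty$. The next lemma is the standard reading of the index as a fair charge per round \cite{weber}.

\begin{lemma}[Optimal Stopping]\label{lem:stop}
Fix $\eps$ and write $s=s_\eps$, $I=I(\eps)$. There is a nondecreasing function $\Omega$ on count vectors such that
\begin{equation}\label{eq:Omega}
s\le\Omega\le1,\qquad\Omega(\mathbf 0)=0,\qquad\E[\Omega(\bn+\bb)]\le\Omega(\bn)+I .
\end{equation}
The time $\tau^\star=\min\{t\ge1:\Omega(\bn^{(t)})=s(\bn^{(t)})\}$ attains the supremum in \eqref{eq:I}. Given any history before stopping, its expected remaining duration is at most $1/I$. For identical devices, $\tau^\star$ is invariant under permutations of the devices.
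\end{lemma}
\begin{proof}See Appendix~A.\end{proof}

\subsection{An Index Policy}
The \emph{index policy} works in episodes, with $\eps=\eps_N$. In each episode the server resets the counts and broadcasts the same model $\bw$ for $\tau^\star$ rounds. Let $\bn$ be the resulting counts and $\bar\bg_k$ the average of the gradients of device $k$. The server then sets
\begin{equation}\label{eq:update}
\bw^+=\bw-\frac{s_\eps(\bn)}{\mu}\sum_ka_k(\bn)\,\bar\bg_k ,
\end{equation}
with no update if $s_\eps(\bn)=0$. Accumulating gradients at a fixed model is the idea of Rennala and Malenia SGD \cite{tr}. The stopping rule, weights and step size above are what make the constant optimal.

\begin{proposition}\label{prop:ach}
If the devices are identical or $\zeta\in\{0,\infty\}$, the index policy satisfies
\[
\E\Big[\frac1N\sum_{i=0}^{N-1}\|\nabla F(\bw^{(i)})\|^2\Big]\le\Big(1+\frac{\eps_N}{H}\Big)\eps_N .
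\]
\end{proposition}
\begin{proof}See Appendix~B.\end{proof}

\subsection{A Converse for All Schemes}
A general scheme may return to earlier models, so the rounds spent at one model need not be consecutive. A \emph{grouping rule} assigns each round $i$ to a new group or to an existing one. The choice may use the past and external randomness, which together are independent of $\bb^{(i)}$. Given $\eps$, let
\[
X_i=\sum_js_\eps(\bn_j),
\]
where $\bn_j$ is the sum of $\bb^{(l)}$ over the rounds $l<i$ in group $j$.

\begin{proposition}\label{prop:conv}
For arbitrary devices, every $\zeta\in[0,\infty]$ and every $\eps>0$,
\begin{equation}\label{eq:conv}
\cE_N\ge\frac\eps N\inf_{\text{grouping rules}}\ \sum_{i=0}^{N-1}\Pr\big(\eps(1+X_i)<H\big).
\end{equation}
This remains true if the sample losses $\ell$ of each device $k$ must be infinitely differentiable and satisfy, everywhere,
\begin{equation}\label{eq:bounded}
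\|\nabla F\|\le10\sqrt H,\qquad\|\nabla F_k-\nabla F\|\le\zeta,\qquad\|\nabla\ell-\nabla F_k\|=\sigma_k .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~C.\end{proof}

The hard loss is a smoothed minimum of nearly quadratic functions, whose centers form a tree with orthogonal edges. Wherever the server queries, the active center lies just far enough down the tree to keep the squared gradient norm at about $\eps$ or more. The part of this center that the server has not learned has squared norm at most about $\eps$. A group of rounds can therefore add only about $\eps s_\eps(\bn_j)$ to the squared norm of the learned part. The leaves have squared norm about $H$, which leads to \eqref{eq:conv}.

\section{Optimal Learning-WPT Tradeoff for Beacon-WPT}
We now combine the two propositions, and then read off the effects of the system parameters.

\subsection{Optimal Learning-WPT Tradeoff}
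\begin{theorem}[Minimax Convergence with Beacon-WPT]\label{thm:main}
Let $\eps_N$ solve \eqref{eq:epsN} and let $x=\eps_N/(2\mu\Delta)$.
\begin{enumerate}
\item For arbitrary devices and every $\zeta\in[0,\infty]$, we have $\cE_N\ge(1-3\sqrt x)\,\eps_N$.
\item If the devices are identical or $\zeta\in\{0,\infty\}$, then
\begin{equation}\label{eq:main}
(1-3\sqrt x)\,\eps_N\le\cE_N\le(1+x)\,\eps_N .
\end{equation}
\item For arbitrary devices and $0<\zeta<\infty$, let $\eps_N^\infty$ solve \eqref{eq:epsN} for unrestricted data. Then
\begin{equation}\label{eq:gap}
\cE_N\le\Big(1+\frac{\eps_N^\infty}{H}\Big)\eps_N^\infty
\qquad\text{and}\qquad
1\le\frac{\eps_N^\infty}{\eps_N}\le1+\frac{K^2N(\eps_N^\infty)^2}{H\zeta^2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
1) Assume $x\le1$, since otherwise there is nothing to prove. Take $\eps=\eps_N$, so that $NI=H/\eps=1/x$. For a grouping rule, let $Y_i=\sum_j\Omega(\bn_j)\ge X_i$. By Lemma~\ref{lem:stop}, each increment of $Y_i$ lies in $[0,1]$ and has conditional mean at most $I$. Its conditional variance is thus at most $I$ as well. So $Y_i\le iI+\Xi_i$ for a martingale with $\Xi_0=0$ and $\E[\Xi_N^2]\le1/x$. By Doob's inequality, $\Xi^*=\max_{i\le N}|\Xi_i|$ has mean at most $2/\sqrt x$.

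If $\eps(1+X_i)\ge H$, then $(N-i)I\le1+\Xi^*$. This happens for at most $(1+\Xi^*)/I$ of the rounds $i<N$. Their expected fraction is at most $x+2\sqrt x\le3\sqrt x$, and \eqref{eq:conv} gives the claim.

2) The upper bound is Proposition~\ref{prop:ach}.

3) The policy for unrestricted data is valid for every $\zeta$, which gives the first bound. Mark quantities for unrestricted data by $\infty$. Take any weights $a$ admissible in \eqref{eq:V} and any $c_k\ge0$ with $\sum_kc_k=K$. Then $1=\sum_ka_kc_k+\sum_k(a_k-\frac1K)(1-c_k)$, and the Cauchy--Schwarz inequality gives
\[
\frac1{V(\bn)}\le\sum_k\frac{c_k^2n_k}{\sigma_k^2}+\frac1\kappa\sum_k(1-c_k)^2 .
\]
Choose $c_k\propto\sigma_k^2/n_k$, or put all the mass on a device with $n_k=0$ if there is one. We obtain $1/V\le1/V^\infty+K^2/\zeta^2$. Since $s_\eps$ is an $\eps$-Lipschitz function of $1/V$, it follows that $I^\infty(\eps)\le I(\eps)\le I^\infty(\eps)+\eps K^2/\zeta^2$. Hence $\eps_N\le\eps_N^\infty$ and
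\[
\frac{H}{N\eps_N}\le I(\eps_N^\infty)\le\frac{H}{N\eps_N^\infty}+\frac{\eps_N^\infty K^2}{\zeta^2},
\]
which is the second bound.
\end{proof}

The quantity $H$ is the a priori bound on $\|\nabla F(\bw^{(0)})\|^2$, so $x$ is the relative error after training. The width of \eqref{eq:main} depends on nothing else. In particular, it is uniform in $\lambda$, $K$, $\zeta$ and the outage probabilities.

\subsection{Effects of System Variables on Convergence}
The three corollaries below allow non-identical devices. They are proved in Appendix~D. Put $\overline{C_\sigma}=\frac1K\sum_k\sigma_k^2C_k^{1/3}$ and
\[
\Upsilon^\star=\frac{W\,\overline{C_\sigma}}{K(\Tc)^{2/3}}\Big(\frac{(\beta-2)\nu^{\beta-2}}{\pi\beta\rho}\Big)^{1/3}.
\]

\begin{corollary}[Effect of WPT]\label{cor:wpt}
For every fixed $N$ and $\zeta\in(0,\infty]$,
\begin{equation}\label{eq:high}
\cE_N=\frac{2\mu\Delta}{N}+\Big(1-\frac1N\Big)\Upsilon^\star\lambda^{-\frac13}+O\big(\lambda^{-\frac23}\big),\qquad\lambda\to\infty .
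\end{equation}
\end{corollary}
The constant in \eqref{eq:old} is $\Upsilon=\frac4\alpha B(\frac23,\frac2\alpha)\Upsilon^\star$, where $B$ is the Beta function. This ratio exceeds $\frac4\alpha B(1,\frac2\alpha)=2$, and it is about $2.6$ at the value $\alpha=3.8$ used in \cite{zeng}. So the exponent $1/3$ found in \cite{zeng} is optimal for $N\ge2$, while its coefficient is not. By \eqref{eq:bounded} with a small $\zeta>0$, the expansion \eqref{eq:high} also holds when the second-moment bound of \cite{zeng} is imposed, provided $\sqrt\Phi>10\sqrt H+\max_k\sigma_k$.

\begin{corollary}[Effect of Outage]\label{cor:out}
Let $p_k=\Pr(b_k=0)$, and define
\[
\bar\tau=\sum_{t\ge0}\Big[1-\prod_k(1-p_k^t)\Big],\qquad\bar v=\frac1{K^2}\sum_k\E\Big[\frac{\sigma_k^2}{b_k}\,\Big|\,b_k>0\Big].
\]
Then
\[
\frac{H\bar\tau}{N}\le\eps_N^\infty\le\frac{H\bar\tau}{N}+\min\Big\{\bar v,\sqrt{\frac{H\bar\tau\bar v}{N}}\Big\}.
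\]
\end{corollary}
With unrestricted data and small sampling noise, outage therefore multiplies the ideal rate by $\bar\tau$, the mean time needed to hear from every device. It creates no floor. The corollary also shows that $N(\eps_N^\infty)^2\to0$ whenever $N$ and $\lambda$ both tend to infinity, because $\bar\tau\to1$ and $\bar v\to0$. In that limit the gap in \eqref{eq:gap} closes, and $\cE_N/\eps_N\to1$ for all devices and all $\zeta$.

\begin{corollary}[Effect of Long Training]\label{cor:long}
Let $\bar V=K^{-2}\sum_k\sigma_k^2/\E[b_k]$ and $c_k=\sigma_k^2/(K\bar V\E[b_k])$. Suppose that $\zeta^2\ge\frac{100H}{K}\sum_k(c_k-1)^2$, which always holds for identical devices or unrestricted data. Then, for fixed $\lambda$,
\[
\lim_{N\to\infty}\sqrt N\,\cE_N=\sqrt{2\mu\Delta\bar V}.
\]
\end{corollary}

\subsection{Comparison with the Earlier Bound}
Corollary~\ref{cor:wpt} improves \eqref{eq:old} at high energy. A one-round version of our policy is at least as good as \eqref{eq:old} for all parameters. To compare like with like, this subsection uses the conventions of \cite{zeng}. The floor in \eqref{eq:batch} is dropped, and the estimate of an active device has variance $\sigma_k^2/b_k$ and second moment at most $\Phi$. The number $M$ of active devices is then binomial with parameters $K$ and $1-\Po$, and
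\[
R_{\mathrm{es}}=2\Phi\Big(\E\Big[\Big(\frac1M-\frac1K\Big)\mathbf 1_{M>0}\Big]+\Po^2\Big).
\]
Let $G=\frac1K\sum_k\E[\sigma_k^2/b_k\mid b_k>0]$. Assumption~\ref{as:4} holds with $\zeta^2=\Phi-G$, and \cite[Lemma~5]{zeng}, averaged over $k$, states that $2G/K\le\Upsilon\lambda^{-1/3}$.

\begin{proposition}\label{prop:cmp}
Let $V_M=\kappa(\frac1M-\frac1K)+\frac GM$, with $V_0=\infty$, and let $\hat\eps$ solve $\E[\hat\eps^2/(\hat\eps+V_M)]=H/N$. In each round, average the active estimates and use the learning rate $\hat\eps/(\mu(\hat\eps+V_M))$. For arbitrary devices, the left side of \eqref{eq:old} is then at most $\min\{\hat\eps,\Phi\}$. This value never exceeds the right side of \eqref{eq:old}, and it tends to zero as $N\to\infty$.
\end{proposition}
\begin{proof}See Appendix~E.\end{proof}

\section{Extension to Server-WPT}
In the second scenario of \cite{zeng}, the server beams power $P_0$ to each device. The energy $\bar E$ in \eqref{eq:batch} is replaced by $\rho r_k^{-\alpha}\|\widetilde\bh_k\|^2P_0\Tc$, where $\widetilde\bh_k$ is an independent copy of $\bh_k$.

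\begin{theorem}[Minimax Convergence with Server-WPT]
Theorem~\ref{thm:main} and Corollary~\ref{cor:out} hold for server-WPT, with the new batch sizes. If $\alpha<6$, Corollary~\ref{cor:long} holds too, and
\[
\bar V\sim\frac{(6-\alpha)\,\Gamma(L)\,R^{\alpha/3}}{6\,\Gamma(L+\frac13)}\cdot\frac{W\,\overline{C_\sigma}}{K\,\Tc(\rho P_0)^{1/3}},\qquad P_0\to\infty .
\]
\end{theorem}
\begin{proof}
The proofs of these results use only the following facts about the batch sizes. They are finite, i.i.d.\ over rounds, independent across devices, positive with positive probability, and equally distributed for identical devices. Corollary~\ref{cor:long} also needs finite means. For $\alpha<6$ this follows from $\E[r_k^{-\alpha/3}]=6R^{-\alpha/3}/(6-\alpha)$ and $\E\|\widetilde\bh_k\|^{2/3}=\Gamma(L+\frac13)/\Gamma(L)$. By dominated convergence, $P_0^{-1/3}\E[b_k]$ tends to $(\rho\Tc/e_k)^{1/3}$ times the product of these two moments.
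\end{proof}

\section{Concluding Remarks}
We have shown that one optimal stopping index determines the minimax convergence rate of WP-FEEL, including its leading constant. The result gives necessary as well as sufficient conditions on the power sources. Two questions about the constant remain open. The first is its value for non-identical devices with $0<\zeta<\infty$ outside the regimes of Section~IV, where we have only the bracket \eqref{eq:gap}. The second is its value under Lipschitz gradients. Energy storage, local model updates and the reporting of loss values lie outside the model and may change the tradeoff.

\appendix
\subsection{Proof of Lemma~\ref{lem:stop}}
Define $\Omega(\bn)=\sup_{\tau\ge0}\E[s(\bn+\bn^{(\tau)})-I\tau]$, over stopping times with finite mean. Then $s\le\Omega\le1$, and $\Omega$ inherits monotonicity and any permutation symmetry from $s$ and $\bb$. The definition of $I$ gives $\Omega(\mathbf 0)=0$. Only rules with $\E[\tau]\le1/I$ can do better than $\tau=0$. We may therefore condition on the first round and concatenate nearly optimal rules, which gives
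\[
\Omega(\bn)=\max\{s(\bn),\ \E[\Omega(\bn+\bb)]-I\}.
\]
This proves \eqref{eq:Omega}. Also $\E[\Omega(\bb)]-I=\sup_{\tau\ge1}\E[s(\bn^{(\tau)})-I\tau]=0$, because a rule with ratio at least $I-\delta$ in \eqref{eq:I} has mean at most $1/(I-\delta)$.

Consequently $\Omega(\bn^{(t\wedge\tau^\star)})-I\cdot(t\wedge\tau^\star)$ is a martingale starting at zero. Since $0\le\Omega\le1$, monotone convergence bounds the expected remaining time after any history by $1/I$. Letting $t\to\infty$ gives $\E[s(\bn^{(\tau^\star)})]=I\,\E[\tau^\star]$. \qed

\subsection{Proof of Proposition~\ref{prop:ach}}
Condition on the past at the start of an episode. Write $\bg=\nabla F(\bw)$, $s=s_\eps(\bn)$, $\hat\bg=\sum_ka_k\bar\bg_k$, $\bd_k=\nabla F_k(\bw)-\bg$ and $\bd=\sum_ka_k\bd_k$. Episodes with $s=0$ contribute zero to all the terms below. Assumption~\ref{as:1} gives
\[
2\mu[F(\bw)-F(\bw^+)]\ge2s\langle\bg,\hat\bg\rangle-s^2\|\hat\bg\|^2 .
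\]
The stopping rule uses only the batch sizes. Given them, the right side has mean at least
\[
s(2-s)\|\bg\|^2+2s(1-s)\langle\bg,\bd\rangle-s^2\Big(\|\bd\|^2+\sum_{k:n_k>0}\frac{a_k^2\sigma_k^2}{n_k}\Big).
\]
If $\zeta\in\{0,\infty\}$, then $\bd=\mathbf 0$. If the devices are identical, then $\bn$ is exchangeable, so we may average over a uniform permutation of its entries. This permutes the weights and leaves $s$ unchanged. Since $\sum_k\bd_k=\mathbf 0$, the average of $\bd$ is zero, and the average of $\|\bd\|^2$ is
\begin{equation}\label{eq:perm}
\frac{\sum_k\|\bd_k\|^2}{K-1}\sum_k\Big(a_k-\frac1K\Big)^2\le\kappa\sum_k\Big(a_k-\frac1K\Big)^2 .
\end{equation}
In each case the subtracted term is at most $s^2V(\bn)=\eps s(1-s)$. With $A=\E[s(2-s)]>0$, we get
\begin{equation}\label{eq:descent}
2\mu\,\E[F(\bw)-F(\bw^+)]\ge A(\|\bg\|^2-\eps)+\eps\,\E[s].
\end{equation}

Complete the last episode that starts before round $N$. Let $J$ be the expected number of episodes, and let $Y$ be the expected sum of their values $\|\bg\|^2$. All expectations are finite, by induction from $\|\nabla F\|^2\le2\mu(F-\inf F)$. Whether an episode starts is decided by the past, so \eqref{eq:descent} sums to
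\[
H\ge A(Y-\eps J)+\eps J\,\E[s].
\]
By Wald's identity and Lemma~\ref{lem:stop}, $N\le J\,\E[\tau^\star]\le N+1/I$. Thus $\eps J\,\E[s]=\eps IJ\,\E[\tau^\star]\ge H$, which forces $Y\le\eps J$. The length of an episode is independent of its starting point. Therefore
\[
\E\sum_{i<N}\|\nabla F(\bw^{(i)})\|^2\le Y\,\E[\tau^\star]\le\eps(N+1/I)=N\eps(1+\eps/H).\qed
\]

\subsection{Proof of Proposition~\ref{prop:conv}}
The construction borrows three known devices: maxima of orthogonal linear forms \cite{ny}, random rotations \cite{ws,carmon}, and noise in fresh orthogonal directions \cite{drori}. The tree and the accounting in Step~6 are what preserve the constant.

\subsubsection{Parameters}
We may assume $\eps<H$. Fix $\delta\in(0,\min\{1,\eps\})$. Choose $\bar n$ so that, with probability at least $1-\delta$, at most $\bar n$ samples are drawn in $N$ rounds. For small $\gamma>0$ put
\[
d_0=\sqrt{\eps+3\gamma}+\gamma^3,\qquad\eps_+=(1+2\gamma^2)^2d_0^2,\qquad\eps_-=(1-2\gamma^2)^2(\eps-2\gamma).
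\]
Take $H'<H$ and a finite $\zeta'<\zeta$, or $\zeta'=0$ if $\zeta=0$. Let $\kappa'$, $V'$ and $s'$ be defined with $(\eps_+,\zeta')$ in place of $(\eps,\zeta)$. There are finitely many lists of at most $N$ count vectors with at most $\bar n$ samples in total. By continuity, we can fix $H'$ and $\zeta'$ so that, for all small $\gamma$ and all such lists,
\begin{equation}\label{eq:slack}
\eps\Big(1+\sum_js_\eps(\bn_j)\Big)<H\quad\Longrightarrow\quad\eps_+\Big(1+\sum_js'(\bn_j)\Big)<H' .
\end{equation}
We take $\gamma<1$ with $H'/\gamma$ an integer, small enough for $\eps_-\ge\eps-\delta$ and for the estimates below.

Our losses will have smoothness constant $\mu'=1+2\gamma^2+12\gamma(\eps+\gamma)$ and gap at most $\Delta'=H'/2+\gamma$. For small $\gamma$ we have $\mu'\Delta'\le\mu\Delta$. Replacing each loss $\ell(\bw)$ by $t\ell(\bw/t)$ with $t=\mu'/\mu$ then meets the required $\mu$ and $\Delta$. This rescales the queries by a known factor and preserves all gradient values, so it suffices to work with $(\mu',\Delta')$.

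Fix an integer $J\ge(N^2+\bar n^2)/\delta$ and set $D=2J$. The dimension $q$ is chosen in Step~5, independently of the scheme. Only a final parameter $\theta\in(0,\gamma^3]$ depends on the scheme.

\subsubsection{The global loss}
Take the complete $N$-ary rooted tree of depth $H'/\gamma$. We use one unit vector for each edge, and further unit vectors $\bmm_{j,k}$ and $\bx_{j,k}$ for $j\le J$ and $k\le K$. Let $m$ be their total number. They are the columns of a uniformly random matrix $\bU\in\mR^{q\times m}$ with orthonormal columns.

For a node $v$, let $\bz_v$ be $\sqrt\gamma$ times the sum of the edge vectors on the path from the root to $v$. Then $\|\bz_v\|^2\le H'$, with equality exactly at the leaves. Choose a convex $C^\infty$ function $\psi$ with minimum zero such that $\psi'=-1$ on $(-\infty,\eps]$, $\psi'=1$ on $[\eps+\gamma,\infty)$, and $\psi''\le3/\gamma$. Define one piece for each node and one extra piece:
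\begin{align*}
f_v(\bw)&=\tfrac12\|\bw\|^2-\langle\bz_v,\bw\rangle+\gamma^2\psi(\|\bw-\bz_v\|^2)+o_v,\\
f_\infty(\bw)&=2\sqrt H\sqrt{4H+\|\bw\|^2}+o_\infty .
\end{align*}
The offsets $o_v$ and $o_\infty$ are independent and uniform on $[0,\gamma^3/8]$. Put $\bz_\infty=\mathbf 0$. By differentiation, every piece has Hessian at most $\mu'$ times the identity, and
\begin{equation}\label{eq:grad}
\nabla f_v(\bw)=\xi\,(\bw-\bz_v),\qquad0<\xi\le1+2\gamma^2 .
\end{equation}
For tree nodes, $\xi\ge1-2\gamma^2$. For small $\gamma$ we have two further facts.
\begin{itemize}
\item If $\|\bw\|^2\le4H$, then $f_{\mathrm{root}}<3H<f_\infty$. So wherever $f_\infty$ is the smallest piece, $\|\nabla f_\infty\|^2\ge2H$.
\item If $\|\bw\|\ge8\sqrt H$, every tree node has $f_v-f_\infty\ge\frac12\|\bw\|^2-3\sqrt H\|\bw\|-4H-\gamma^3>2\theta$.
\end{itemize}

Let $\vartheta_v$ be i.i.d.\ with a $C^\infty$ density supported in $[-1,1]$. With $v$ ranging over all pieces, set
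\[
F(\bw)=\E_\vartheta\big[\min_v\,(f_v(\bw)+\theta\vartheta_v)\big].
\]
This is a smooth concave function of the values $f_v(\bw)$. Its partial derivatives are nonnegative, sum to one, and vanish for pieces more than $2\theta$ above the minimum. Hence $F$ has Hessian at most $\mu'$ times the identity. The second fact above and $\|\nabla f_\infty\|\le2\sqrt H$ give $\|\nabla F\|\le(1+2\gamma^2)9\sqrt H\le10\sqrt H$. Also $F\ge-H'/2-\theta$ and $F(\mathbf 0)=O(\gamma^2)$, so the gap is at most $\Delta'$. Finally, $\nabla F=\nabla f_v$ wherever $f_v$ lies more than $2\theta$ below all other pieces.

\subsubsection{The local losses}
Tile $\mR^q$ with cubes of side $\theta$, using a uniformly random shift. The \emph{core} of a cube $Q$ is the concentric open cube with a fraction $1-\delta/N$ of its volume. Let $\Lambda_Q:\mR^q\to[0,1]$ be a rescaled copy of a fixed smooth bump, supported in the interior of $Q$ and equal to one on its core. Let $\chi$ be a smooth $1$-periodic function with $|\chi'|\le1$, and with $|\chi'|=1$ outside a fraction $\delta/(NK)$ of each period.

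Give each cube an independent uniform label $j_Q\le J$ and independent uniform phases $\omega_{Q,k}\in[0,1)$. Define
\[
Z_k(\bw)=\sum_Q\Lambda_Q(\bw)\,\theta^2\chi\Big(\frac{\langle\bmm_{j_Q,k},\bw\rangle}{\theta^2}+\omega_{Q,k}\Big),\qquad
F_k=F+\sqrt{\kappa'}\Big(Z_k-\frac1K\sum_lZ_l\Big).
\]
The $F_k$ average to $F$. On $Q$ we have $\nabla Z_k=t_k\bmm_{j_Q,k}+O(\theta)$ with $|t_k|\le1$. The error is uniform and vanishes on the core. Therefore
\[
\|\nabla F_k-\nabla F\|\le\sqrt{\kappa'}\big(\sqrt{1-1/K}+O(\theta)\big)\le\zeta
\]
for small $\theta$. The $2J$ sample losses of device $k$ are $F_k(\bw)\pm\sigma_k\langle\bx_{j,k},\bw\rangle$ for $j\le J$. Every realization of this random problem is admissible and satisfies \eqref{eq:bounded}. It remains to bound the error of a given scheme from below, on average over the problem.

\subsubsection{An idealized run}
Run the scheme with the following modified answers. In round $i$, let $v_i$ minimize $f_v(\bw^{(i)})$, with ties broken in a fixed order. Rounds with the same query $\bw^{(i)}$ form a group; this is a grouping rule. Each new group receives an independent uniform label $j$ and numbers $t_k=\chi'(\omega_k)$, with independent uniform phases $\omega_k$. The sample $(j',\pm)$ of device $k$ is answered by $\xi_i\bw^{(i)}+\by$. Here $\xi_i$ is the scalar in \eqref{eq:grad} for $v_i$, and the \emph{hidden part} is
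\begin{equation}\label{eq:hidden}
\by=-\xi_i\bz_{v_i}+\sqrt{\kappa'}\Big(t_k\bmm_{j,k}-\frac1K\sum_lt_l\bmm_{j,l}\Big)\pm\sigma_k\bx_{j',k}.
\end{equation}
This run depends neither on $\theta$ nor on the shift of the tiling.

Ties occur with probability zero. To see this, fix all randomness except the offsets. The answers depend on the offsets only through the finitely many possible sequences $(v_i)$. The queries therefore lie in a finite set that does not depend on the offsets, and at each point of that set a tie has probability zero.

Call a query \emph{irregular} if it lies outside all cores, or shares a cube with a different earlier query, or has its two smallest pieces within $2\theta$ of each other. In the true run, the first visit to a cube meets an independent label and independent phases. Adding $\langle\bmm_{j_Q,k},\bw\rangle/\theta^2$ modulo one leaves the phases uniform. Thus, for each shift, the true and idealized runs have the same law up to the first irregular query, and $\nabla F(\bw^{(i)})=\nabla f_{v_i}(\bw^{(i)})$ before it.

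In the idealized run, the first kind of irregularity has probability at most $\delta$, because the shift is independent of the run. The other two kinds have probability tending to zero with $\theta$. So for small $\theta$ the two runs can be coupled to agree, with no irregular query, with probability at least $1-2\delta$. From now on we study the idealized run.

\subsubsection{Queries stay close to the observed span}
Let $\Pi=\bU\bU^{\mathsf T}$, and let $\cS_i$ be the span of the hidden parts from the rounds before $i$. We claim that for $q$ large enough, with probability at least $1-\delta$,
\begin{equation}\label{eq:span}
\dist(\Pi\bw^{(i)},\cS_i)\le\gamma^3/8\qquad\text{for all $i<N$ with }\|\bw^{(i)}\|\le8\sqrt H .
\end{equation}
Let $\cT_i$ be spanned by $\cS_i$ and the earlier queries. Let $\bp_i$ be the normalized component of $\bw^{(i)}$ orthogonal to $\cT_i$, or zero if there is none. The nonzero $\bp_i$ are orthonormal.

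Condition on all randomness other than $\bU$, and on $\bU^{\mathsf T}\bw^{(l)}$ and the hidden parts for all rounds $l<i$. This determines $\bw^{(i)}$, $\cT_i$ and $\bp_i$. The conditional law of $\bU$ is invariant under the orthogonal maps that fix $\cT_i$ pointwise. This is clear for $i=0$. For the induction step, restrict to the maps that also fix $\bw^{(i)}$. They preserve $\bU^{\mathsf T}\bw^{(i)}$, so invariance survives conditioning on this vector. That vector determines $v_i$ and $\xi_i$, so the new hidden parts are the images under $\bU$ of known vectors. Conditioning on these images preserves invariance under the maps that fix them, which completes the step.

By this invariance, all unit vectors orthogonal to $\cT_i$ have the same conditional mean of $\|\Pi\,\cdot\|^2$. Since $\Pi$ has trace $m$ and $\dim\cT_i\le m+N$, we get $\E\|\Pi\bp_i\|^2\le m/(q-m-N)$. Put $\eta_0=\gamma^3/(128\sqrt H)\le\frac12$. By Markov's inequality, $\sum_i\|\Pi\bp_i\|^2\le\eta_0^2$ with probability at least $1-\delta$ once $q\ge m+N+Nm/(\delta\eta_0^2)$.

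On this event, write $\bw^{(i)}=\by+\bp$ with $\by\in\cS_i$ and $\bp\in\operatorname{span}(\bp_0,\dots,\bp_i)$. Then $\|\Pi\bp\|\le\eta_0\|\bp\|$. Since $\Pi\by=\by$, also $\|\bw^{(i)}\|\ge\|\bp-\Pi\bp\|\ge\|\bp\|/2$. Hence $\dist(\Pi\bw^{(i)},\cS_i)\le2\eta_0\|\bw^{(i)}\|$, which proves \eqref{eq:span}.

\subsubsection{Progress in the tree}
Consider the event on which \eqref{eq:span} holds, at most $\bar n$ samples are drawn, the groups have distinct labels, no vector $\bx_{j',k}$ is drawn twice, and all $|t_k|=1$. It has probability at least $1-4\delta$. We work on this event.

Call an edge \emph{fresh} in round $i$ if it is not on the root path of any $v_l$ with $l<i$. Its vector $\bu$ is then orthogonal to $\cS_i$. Suppose that $v_i$ is a tree node. Then $\|\bw^{(i)}\|<8\sqrt H$, so $|\langle\bu,\bw^{(i)}\rangle|\le\gamma^3/8$ by \eqref{eq:span}. Write $\varrho_v=\|\bw^{(i)}-\bz_v\|^2$. For a fresh edge from a parent $p$ to a child $c$, we obtain
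\[
\gamma/2\le\varrho_c-\varrho_p\le2\gamma,\qquad\big|f_c-f_p-\gamma^2(\psi(\varrho_c)-\psi(\varrho_p))\big|\le\gamma^3/4,
\]
with the pieces evaluated at $\bw^{(i)}$. The slopes of $\psi$ now give
\begin{equation}\label{eq:compare}
\varrho_c\le\eps\ \Longrightarrow\ f_c<f_p,\qquad\qquad\varrho_p\ge\eps+\gamma\ \Longrightarrow\ f_c>f_p .
\end{equation}

\emph{Claim 1: If $v_i$ is not a leaf, then $\|\nabla f_{v_i}(\bw^{(i)})\|^2\ge\eps_-$.}

For $v_i=\infty$ this was shown in Step~2. Otherwise $v_i$ has a fresh edge to some child $c$, because it has $N$ children and $i<N$. Minimality of $v_i$ and \eqref{eq:compare} give $\varrho_c>\eps$. Hence $\varrho_{v_i}>\eps-2\gamma$, and \eqref{eq:grad} proves the claim.

\emph{Claim 2: Every node $v$ on the root path of $v_i$ has $\dist(\bz_v,\cS_i)\le d_0$.}

We use induction on $i$. The claim is trivial for the root and for $v_i=\infty$. If $v$ is on the root path of an earlier $v_l$, it follows from $\cS_l\subseteq\cS_i$. Otherwise, the edge entering $v$ and all edges below it are fresh. The edges below $v$ are orthogonal to $\cS_i$ and $\bz_v$, so $\dist(\bz_v,\cS_i)\le\dist(\bz_{v_i},\cS_i)$. Minimality of $v_i$ and \eqref{eq:compare} show that its parent $p$ has $\varrho_p<\eps+\gamma$. Thus $\|\bz_{v_i}-\Pi\bw^{(i)}\|^2\le\varrho_{v_i}<\eps+3\gamma$, and \eqref{eq:span} completes the proof.

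\emph{Claim 3: $\|\bz_{v_i}\|^2\le\eps_+(1+\sum_js'(\bn_j))$, where $\bn_j$ are the group counts before round $i$.}

We may assume that $v_i$ is a tree node. Order the groups by their first rounds $i_1<i_2<\cdots$. Let $\cR_j$ be the span of the hidden parts received before round $i$ in groups $1,\dots,j$, with $\cR_0=\{\mathbf 0\}$. Let $P_j$ be the projection onto $\cR_j$. Then $\cS_{i_j}\subseteq\cR_{j-1}$, and the last $\cR_j$ equals $\cS_i$.

Fix $j$. Let $\bz'$ be the vector of the deepest node that the root path of $v_i$ shares with the root path of one of $v_0,\dots,v_{i_j}$, or $\mathbf 0$ if there is none. Then $\bz_{v_i}-\bz'$ is orthogonal to $\cR_j$. Put
\[
\mathbf a=\bz'-P_{j-1}\bz',\qquad\mathbf e=\xi_{i_j}(\bz_{v_{i_j}}-P_{j-1}\bz_{v_{i_j}}).
\]
By Claim~2, $\|\mathbf a\|^2\le\eps_+$ and $\|\mathbf e\|^2\le\eps_+$.

Every vector of $\cR_j$ orthogonal to $\cR_{j-1}$ is obtained by taking a linear combination of the hidden parts of group $j$ and removing its projection onto $\cR_{j-1}$. Let $a_k$ be the sum of the coefficients on the samples of device $k$, and let $A=\sum_ka_k$. By \eqref{eq:hidden}, the vector equals $-A\mathbf e+\mathbf r$. The remainder $\mathbf r$ is a combination of those vectors $\bmm$ and $\bx$ that belong to group $j$. It is orthogonal to $\cR_{j-1}$, $\mathbf a$ and $\mathbf e$, and
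\[
\|\mathbf r\|^2\ge\kappa'\sum_k\Big(a_k-\frac AK\Big)^2+\sum_{k:n_{j,k}>0}\frac{a_k^2\sigma_k^2}{n_{j,k}} .
\]
If $A=0$, the vector is orthogonal to $\mathbf a$. If $A\ne0$, then $\|\mathbf r\|^2\ge A^2V'(\bn_j)$ by \eqref{eq:V}. Therefore
\[
\|P_j\bz_{v_i}\|^2-\|P_{j-1}\bz_{v_i}\|^2
=\sup\frac{A^2\langle\mathbf a,\mathbf e\rangle^2}{A^2\|\mathbf e\|^2+\|\mathbf r\|^2}
\le\frac{\|\mathbf a\|^2\|\mathbf e\|^2}{\|\mathbf e\|^2+V'(\bn_j)}\le\eps_+s'(\bn_j).
\]
A group without samples contributes zero. Summing over $j$ and adding $\dist(\bz_{v_i},\cS_i)^2\le\eps_+$ proves the claim.

Finally, suppose that $\eps(1+X_i)<H$. By \eqref{eq:slack} and Claim~3, $v_i$ is not a leaf, so Claim~1 applies. Together with Step~4, this shows that the error of the scheme, averaged over the random problem, is at least
\[
\frac{\eps-\delta}{N}\sum_{i<N}\big[\Pr(\eps(1+X_i)<H)-6\delta\big].
\]
The worst-case error is at least this average. Letting $\delta\to0$ proves \eqref{eq:conv}. \qed

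\subsection{Proofs of Corollaries \ref{cor:wpt}--\ref{cor:long}}
\subsubsection{Corollary~\ref{cor:wpt}}
Let $\hat b_k=(\bar E/e_k)^{1/3}$. Then $b_k\le\hat b_k$ and $K^{-2}\sum_k\sigma_k^2/\hat b_k=\Upsilon^\star\lambda^{-1/3}$.

For the upper bound, call a round good if every upload costs at most $\lambda^{-1/3}\bar E$. The density of $\|\bh_k\|^2$ is bounded and $r_k\le R$, so a round is good with probability $p=1-O(\lambda^{-2/3})$. In a good round $b_k\ge\hat b_k-O(1)$. The equally weighted average of the local estimates is then unbiased, with variance at most some $v_1=\Upsilon^\star\lambda^{-1/3}+O(\lambda^{-2/3})$. Use it with learning rate $1/\mu$ in good rounds, and make no update otherwise. Assumption~\ref{as:1} gives
\[
2\mu\,\E[F(\bw^{(i)})-F(\bw^{(i+1)})]\ge p\big(\E\|\nabla F(\bw^{(i)})\|^2-v_1\big).
\]
Sum over $i\le N-2$, and use $\|\nabla F\|^2\le2\mu(F-\inf F)$ at $\bw^{(N-1)}$. This gives $\cE_N\le H/(pN)+(1-1/N)v_1$.

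For the lower bound, let $v_2=V(\hat b_1,\dots,\hat b_K)$, with \eqref{eq:V} evaluated at real counts. Since $\kappa>0$, a Taylor expansion gives $v_2=\Upsilon^\star\lambda^{-1/3}+O(\lambda^{-2/3})$; for $\zeta=\infty$ there is no error term. Let $\eps_0\ge H/N$ solve
\[
\eps_0\Big(1+\frac{(N-1)\eps_0}{\eps_0+v_2}\Big)=H .
\]
Take $\eps\in[\eps_0/2,\eps_0)$ and put $\hat s=\eps/(\eps+v_2)$. For large $\lambda$ we have $\hat s\ge\frac12$. A group of $t$ rounds has gain at most $t\hat s$: use monotonicity for $t=1$, and $s_\eps\le1$ for $t\ge2$. So $X_i\le(N-1)\hat s$, and all the probabilities in \eqref{eq:conv} equal one. Letting $\eps\uparrow\eps_0$ yields
\[
\cE_N\ge\eps_0=\frac HN+\Big(1-\frac1N\Big)\frac{\eps_0v_2}{\eps_0+v_2}\ge\frac HN+\Big(1-\frac1N\Big)v_2-\frac{Nv_2^2}{H}.\qed
\]

\subsubsection{Corollary~\ref{cor:out}}
Let $\tau_c$ be the first time at which all counts are positive. Its mean is $\bar\tau$. After any stopping time $\tau$, the expected remaining wait for $\tau_c$ is at most $\bar\tau$. Hence $\bar\tau\le\E[\tau]+\Pr(\tau_c>\tau)\bar\tau$. For unrestricted data the gain is zero before $\tau_c$, so
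\[
\E[s_\eps(\bn^{(\tau)})]\le\Pr(\tau_c\le\tau)\le\E[\tau]/\bar\tau .
\]
This gives $I^\infty\le1/\bar\tau$ and the lower bound.

At time $\tau_c$, each count is at least the first nonzero batch size of its device, so $\E[V^\infty(\bn^{(\tau_c)})]\le\bar v$. Jensen's inequality gives $I^\infty(\eps)\ge\eps/((\eps+\bar v)\bar\tau)$. Thus $\eps=\eps_N^\infty$ satisfies $\eps^2\le(\eps+\bar v)H\bar\tau/N$, which implies both upper bounds. \qed

\subsubsection{Corollary~\ref{cor:long}}
A deterministic stopping time $t$ gives $\liminf_{\eps\to0}I^\infty(\eps)/\eps\ge\E[1/(tV^\infty(\bn^{(t)}))]$. As $t\to\infty$, we have $tV^\infty(\bn^{(t)})\to\bar V$ almost surely. By Fatou's lemma the lower limit is at least $1/\bar V$. Hence $\limsup_NN(\eps_N^\infty)^2\le H\bar V$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound we rescale the local losses; a similar rescaling appears in \cite{tyurin26}. Consider homogeneous data with noise levels $\sigma_k/c_k$. There $s_\eps(\bn)\le\eps\sum_kc_k^2n_k/\sigma_k^2$, so Wald's identity gives $I(\eps)\le\eps/\bar V$. By Theorem~\ref{thm:main}, the minimax rate of this class is at least $(1-o(1))\sqrt{H\bar V/N}$. The hard problems have $F_k=F$ and satisfy \eqref{eq:bounded}.

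Now multiply the losses of device $k$ by the known constant $c_k$. This does not change the server's information. It does not change $F$ either, since the $c_k$ average to one. The noise levels become $\sigma_k$, and the heterogeneity is at most $\frac{100H}K\sum_k(c_k-1)^2\le\zeta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:cmp}}
Given $M>0$, the active set is uniform among the sets of that size. The average of the active estimates is therefore unbiased, and by \eqref{eq:perm} its variance is at most $V_M$. So \eqref{eq:descent} holds in every round with $\eps=\hat\eps$ and $s=\hat\eps/(\hat\eps+V_M)$. Since $N\hat\eps\,\E[s]=H$, summing over the rounds bounds the average squared gradient norm by $\hat\eps$. The bound $\Phi$ holds because $\|\nabla F\|^2\le\Phi$. The equation defining $\hat\eps$ shows that $\hat\eps\to0$ as $N\to\infty$.

Let $\eps=\min\{\hat\eps,\Phi\}$. Then $\E[\eps^2/(\eps+V_M)]\le H/N$, so $\eps\le H/N+\E[\min\{\Phi,V_M\}]$. Since $\kappa+G\le2\Phi$, we have $V_M\le G/K+2\Phi(\frac1M-\frac1K)$ for $M>0$. Also $\Pr(M=0)\le\Po^2$. Hence
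\[
\eps\le\frac HN+\frac GK+R_{\mathrm{es}}-\Po^2\Phi\le\frac HN+(1-\Po)\frac{2G}K+R_{\mathrm{es}},
\]
where the last step uses $2\Po-1\le\Po^2$ and $G\le\Phi$. The inequalities $H/N\le2\Delta/(\eta N)$ and $2G/K\le\Upsilon\lambda^{-1/3}$ finish the proof. \qed

\end{document}
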